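# Radius of convergence of the weak-weights expansion in stochastic neural networks with generic connectivity matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how weak the synaptic weights of a stochastic network of logistic rate neurons must be, if the expansion of its covariance in powers of the weights is to converge uniformly in the size, the topology, the inputs and time.

For bounded weights normalized by the in-degree, the answer involves a dimensionless gain $g$. The dynamics is contracting for $|g|<4$, but the largest radius of uniform convergence valid at all noise levels is $\kappa=\max_{0<y<\pi}y\sin y=1.8197\ldots$

We also find in closed form the largest complex domain of uniform analyticity valid at all noise levels. It yields a resummation that converges for all real $|g|<4$.

When the neurons receive independent noise of dimensionless intensity $s$, the radius is of order $1+s$. Weak weights can then be expanded however steep the sigmoid is.

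In contrast, the expansions in the standard deviations of the noise, of the initial conditions and of Gaussian weights have zero radius already for two or three neurons. For Gaussian weights and $|g|<\kappa$, a suitable truncation still has an exponentially small error.

## 1 Introduction

Maps of the synaptic connections of the brain are available at many scales, and one of their main uses is to predict which neurons fluctuate together. These maps are large and irregular, and they are often described by random models such as the fractal network of Sporns [1]. The nonlinear equations of such a network cannot be solved, so its correlations are usually computed from series indexed by paths or trees of synapses [2][3].

Fasoli and Faugeras [4] built a series of this kind for rate neurons with an arbitrary, possibly random, topology. Its small parameters are the mean strength of the weights and the standard deviations of three sources of randomness. They computed the covariance to third order, and restricted the method to weak weights and sigmoids of moderate slope. They left aside the dependence of the error on the order and on the connectivity. The available convergence analysis [5, Appendix A] concerns the Taylor series of the sigmoid, which controls neither feedback nor Gaussian averages.

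A series meant for generic connectivity should have a range of validity that does not depend on the network. This leads to our question: which weights can be expanded for all networks and all times at once? One might guess that the range ends where the dynamics can lose its stability. We show that it ends at about 45% of that value.

Sufficient conditions are known for related series. They come from majorants for Volterra series [6], from cluster expansions for lattice diffusions with finite-range bounded drift [7], and from Gaussian iterations for Kolmogorov equations on finite time intervals [8]. An exact radius is classical for one scalar equation, namely the Laplace limit of Kepler's equation [9], and our constant is its logistic counterpart.

We borrow two ideas from the study of zeros of partition functions. The first is to confine a recursion to an invariant complex region [10][11]. The second is to prove optimality through iteration and normal families [12]. Those works concern equilibrium spin systems. To our knowledge, no exact radius or domain has been found for networks of the present type.

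In this article we prove uniform convergence for bounded weights (Section 3), and we show that the radius and the complex domain are the best ones valid at all noise levels (Section 4). We then show that noise which is private to each neuron removes the restriction on the slope, with no assumption on the degrees (Section 5). Finally we examine the other three perturbative parameters (Section 6).

## 2 Description of the model

We consider the network of [4]:

$$dV_i=\Big[-\frac{V_i}{\tau}+\sum_{j=0}^{N-1}J_{ij}(t)S(V_j)+I_i(t)\Big]dt+\sigma_1dB_i,\qquad J_{ij}(t)=P_{ij}\big[\sigma_4\widehat J_{ij}(t)+\sigma_3W_{ij}\big],\tag{2.1}$$

where:

- $S(V)=T_{MAX}\,\ell(\lambda(V-V_T))$, with $\ell(v)=1/(1+e^{-v})$;
- $P_{ij}=T_{ij}/M_i$, where the topology $T$ is a random binary matrix with an arbitrary law, $M_i=\sum_jT_{ij}$, and $P_{ij}=0$ if $M_i=0$;
- $I_i$ and $\widehat J_{ij}$ are deterministic continuous functions, with $|\widehat J_{ij}(t)|\le J_{MAX}$;
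- the $B_i$ are standard Brownian motions with pairwise correlation $C_1$;
- $V(0)$ is Gaussian, with arbitrary means, standard deviations $\sigma_2$ and pairwise correlation $C_2$;
- the $W_{ij}$ are standard normal variables, possibly correlated;
- $T$, $B$, $V(0)$ and $W$ are independent.

### 2.1 The perturbative series

We measure time in units of $\tau$ and set $x_i=\lambda(V_i-V_T)$, $h_i=\lambda(\tau I_i-V_T)$, $U=\widehat J/J_{MAX}$ and

$$g=\tau\lambda T_{MAX}J_{MAX}\sigma_4,\quad \varepsilon=\tau\lambda T_{MAX}\sigma_3,\quad s=\lambda\sigma_1\sqrt{\tau/2},\quad s_0=\lambda\sigma_2,\quad q=\max(s,s_0).$$

Equation (2.1) becomes

$$dx_i=\Big[-x_i+h_i(t)+\sum_jP_{ij}\big(gU_{ij}(t)+\varepsilon W_{ij}\big)\ell(x_j)\Big]dt+\sqrt2\,s\,dB_i .\tag{2.2}$$

**Until Section 6 we take $\varepsilon=0$.** The matrix $A_{ij}=P_{ij}U_{ij}$ satisfies $\sum_j|A_{ij}(t)|\le1$. Since $0<\ell'\le1/4$, the dynamics is contracting for real $|g|<4$.

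Let $Y$ be the solution for $g=0$. It is Gaussian, with $Var\,Y_i(t)=s_0^2e^{-2t}+s^2(1-e^{-2t})\le q^2$. Writing $x=Y+z$, we have

$$z_i(t)=g\int_0^te^{-(t-u)}\sum_jA_{ij}(u)\,\ell\big(Y_j(u)+z_j(u)\big)\,du .\tag{2.3}$$

We study the series

$$\Gamma_{ij}(t;g)=Cov\big(x_i(t),x_j(t)\big)=\sum_{k\ge0}\Gamma^{(k)}_{ij}(t)\,g^k,\tag{2.4}$$

and often omit $i,j,t$. Here the noise and the initial conditions are kept exact. The terms of [4] with $\sigma_3=0$ are recovered by further expanding $\Gamma^{(k)}$ in $s$ and $s_0$.

If $s>0$ and $0\le C_1<1$, Girsanov's formula shows that $\Gamma$ is entire in $g$ for fixed $N$ and $t$, because the interaction is bounded. This gives no control over the order needed for large $N$ or $t$. We therefore call a bound *uniform* if it does not depend on $N$, the law of $T$, $U$, $h$, the initial means, $C_2$, $i$, $j$ or $t$.

For $s>0$, let $\mathcal F_s$ be the family of all the functions $\Gamma_{ij}(t;\cdot)$ arising from networks with noise $s$, $C_1=0$ and $s_0\le s$. Its *uniform radius* is

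$$\rho(s)=\sup\Big\{r\ge0:\ \sup_{\Gamma\in\mathcal F_s}\sum_k|\Gamma^{(k)}|r^k<\infty\Big\}.$$

For $|g|<\rho(s)$ the truncation errors decay geometrically and uniformly. For $|g|>\rho(s)$ the terms $\Gamma^{(k)}g^k$, and hence the truncation errors, are unbounded over $k$ and $\mathcal F_s$.

### 2.2 The domain of the complex gains

For $0\le y<\pi$, let $\mathbb S_y=\{v:|\mathrm{Im}\,v|\le y\}$. On this strip $\ell$ is bounded and Lipschitz. We define

$$H_y(g)=\sup_{v\in\mathbb S_y}\big|\mathrm{Im}\,(g\,\ell(v))\big|,\qquad \Omega=\{g\in\mathbb C:\ H_y(g)<y\text{ for some }y\in(0,\pi)\}.$$

The set $\Omega$ is open, star-shaped about $0$, and symmetric with respect to both axes. By the three-lines theorem for bounded subharmonic functions, $H_y(g)$ is convex in $y$. Moreover $H_0(g)=|\mathrm{Im}\,g|$. For $g\ne0$, the pole of $\ell$ at $\mathrm i\pi$ gives $H_y(g)\to\infty$ as $y\to\pi$. For real $g$ we have $H_y(g)=\frac12|g|\tan(y/2)$, so $\Omega\cap\mathbb R=(-4,4)$.

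To find the rest of the boundary, set $v_y=\log(y/\sin y)+\mathrm iy$ and

$$\gamma(y)=2+\frac{y}{\sin y}e^{\mathrm iy}+\frac{\sin y}{y}e^{-\mathrm iy},\qquad\gamma(0)=4.\tag{2.5}$$

Since $\gamma=2+2\cosh v_y$, we have

$$\gamma\,\ell'(v_y)=1,\qquad \gamma\,\ell(v_y)=1+e^{v_y}=1+y\cot y+\mathrm iy.\tag{2.6}$$

Fix $y>0$, write $\gamma=a+\mathrm ib$, and suppose that $a\ge0$. Then $b=y-\sin^2y/y>0$. With $c=2y-b$, we find $c^2-b^2=4\sin^2y$ and $a\sin y=2\sin y+c\cos y$. For real $\xi$,

$$\mathrm{Im}\big(\gamma\,\ell(\xi\pm\mathrm iy)\big)=\frac b2+\frac{b\sinh\xi\pm a\sin y}{2(\cosh\xi+\cos y)}.$$

Because $c\cosh\xi-b|\sinh\xi|\ge\sqrt{c^2-b^2}$, the numerator has modulus at most $c(\cosh\xi+\cos y)$. Hence $H_y(\gamma)\le(b+c)/2=y$, and equality holds by (2.6).

The convex function $y'\mapsto H_{y'}(\gamma)$ lies above $y'\mapsto\mathrm{Im}(\gamma\,\ell(\mathrm{Re}\,v_y+\mathrm iy'))$. The two touch at $y'=y$, where the second has slope $1$ by (2.6). Therefore $H_{y'}(\gamma)\ge y'$ for all $y'$.

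It follows that, for $r\ge0$, we have $r\gamma\in\Omega$ exactly when $r<1$. For $r>1$ we also get

$$H_{y'}(r\gamma)-y'\ge(r-1)H_{y'}(\gamma)\ge(r-1)b.$$

Let $y_1\approx2.24$ be the first zero of $\mathrm{Re}\,\gamma$. The arc $\gamma([0,y_1])$ meets every ray of the first quadrant, so it is the graph of the radial function of $\Omega$. This function is continuous, because its graph is compact.

Finally, let $y_0=2.0287\ldots$ maximize $y\sin y$ on $(0,\pi)$, so that $\tan y_0=-y_0$, and let $\kappa=y_0\sin y_0$. On $\mathbb S_{y_0}$ we have $|1+e^{-v}|\ge\sin y_0$, that is

$$|g\,\ell(v)|\le\theta y_0,\qquad\theta=|g|/\kappa.\tag{2.7}$$

Thus $\Omega$ contains the disc $|g|<\kappa$. On the other hand, $\gamma(y_0)=(1+\mathrm iy_0)\sin^2y_0$ is a boundary point of modulus $\kappa$. We have proved the following.

**Lemma 1.** *The boundary of $\Omega$ consists of the arc $\gamma([0,y_1])$ and its reflections in the axes, and $\Omega$ is the interior of its closure. The largest disc in $\Omega$ centered at $0$ has radius $\kappa=1.8197\ldots$ If $g\notin\overline\Omega$ is not real, then $\inf_{0\le y<\pi}(H_y(g)-y)>0$.*

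## 3 Convergence of the correlation structure

### 3.1 The covariance

Fix a realization of $T$ and $Y$, suppose that $H_y(g)<y$, and solve (2.3) by Picard iteration from $z=0$. The kernel $e^{-(t-u)}A_{ij}(u)$ is real and has total variation at most $1$. By induction, every iterate satisfies

$$|\mathrm{Im}\,z_i(t)|\le H_y(g),\qquad|z_i(t)|\le|g|\sup_{\mathbb S_y}|\ell|.$$

The iterates are holomorphic in $g$ and do not depend on $y$. They converge locally uniformly in $(t,g)$, because $\ell$ is Lipschitz on $\mathbb S_y$. Hence $z_i(t)$ is holomorphic on $\Omega$, and on each compact subset it is bounded by a constant depending only on that subset.

We extend the covariance bilinearly to complex variables. Then

$$\Gamma-\Gamma^{(0)}=Cov(Y_i,z_j)+Cov(z_i,Y_j)+Cov(z_i,z_j)$$

is holomorphic on $\Omega$. For $|g|<\kappa$, formula (2.7) gives $|z_i|\le\theta y_0$. Therefore $|\Gamma-\Gamma^{(0)}|\le y_0(y_0+2q)$ on this disc, and Cauchy's estimate bounds the coefficients.

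For a deterministic topology we can also obtain a bound proportional to $q^2$. Let $\theta<1$. The iteration remains valid for complex $Y$ with $|\mathrm{Im}\,Y|\le(1-\theta)y_0$, and it still gives $|z_i|\le\theta y_0$. Given real paths $Y$ and $Y'$, apply Cauchy's estimate in $\zeta$ to the solution driven by $Y+\zeta(Y'-Y)$. This shows that $z_i(t)$ is Lipschitz in $Y$ for the supremum norm, with constant $\theta/(1-\theta)$. So $x_i(t)$ is Lipschitz with constant $1/(1-\theta)$.

We use the Gaussian Poincaré inequality [13] in the following form. If $Y$ is a continuous Gaussian process on a compact set with variances at most $q^2$, and $F$ is real and $L$-Lipschitz for the supremum norm, then $Var\,F(Y)\le L^2q^2$.

Applied to the real and imaginary parts of $x_i(t)$, it gives

$$|\Gamma(g)|\le\frac{2q^2}{(1-|g|/\kappa)^2}.\tag{3.1}$$

Cauchy's estimate on the circle $|g|=\kappa k/(k+2)$ completes the proof of the next statement.

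**Theorem 1.** *Let $\varepsilon=0$. All the covariances are holomorphic on $\Omega$, and for given $q$ they are uniformly bounded on its compact subsets. For $\theta=|g|/\kappa<1$,*

$$\Big|\Gamma(g)-\sum_{m=0}^k\Gamma^{(m)}g^m\Big|\le y_0(y_0+2q)\,\frac{\theta^{k+1}}{1-\theta}.\tag{3.2}$$

*In particular $\rho(s)\ge\kappa$ for all $s$. If the topology is deterministic, then also $|\Gamma^{(k)}|\le4q^2(k+2)^2\kappa^{-k}$.*

The shape of $\Omega$ tells us how to go beyond $\kappa$. Let $\psi$ map $\Omega$ conformally onto the unit disc, with $\psi(0)=0$, and re-expand $\Gamma$ in powers of $\psi(g)$. The $k$-th coefficient is a linear combination of $\Gamma^{(0)},\dots,\Gamma^{(k)}$, the same for every network. By Theorem 1, the new series converges uniformly and geometrically at each $g\in\Omega$, and so at every real $|g|<4$.

For a deterministic topology there is also a simpler improvement. We can absorb the known current $\frac g2\sum_jA_{ij}$ into $h_i$ and expand only the remainder. This replaces $\ell$ with $\frac12\tanh(v/2)$, which is bounded by $\frac12$ on $\mathbb S_{\pi/2}$. The same proof then gives convergence for $|g|<\pi$. The ratio $\pi/4$ to the stability threshold also appears in the Ising zero-free disc of [10].

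### 3.2 The correlation

Pearson's coefficient is a ratio, so we need a lower bound on the variance. Take real $|g|<4$ and condition on $T$. This is enough, because a variance is at least the mean of the conditional variances.

For $t\le1/4$, equation (2.3) shows that $z_i(t)$ is Lipschitz in $Y$ with constant $e^{1/4}-1$. Also $Var\,Y_j(u)\le e^{1/2}Var\,Y_i(t)$ for $u\le t$. Since $e^{1/4}(e^{1/4}-1)<1/2$, the Poincaré inequality gives $Var\,z_i(t)\le\frac14Var\,Y_i(t)$. Hence

$$Var\,x_i(t)\ge\tfrac14Var\,Y_i(t)\ge\tfrac14\min(s,s_0)^2.$$

For $t>1/4$ we condition also on the past up to time $t-1/4$, and repeat the argument with $s_0=0$. The resulting bound is $\frac14s^2(1-e^{-1/2})$. In all cases $Var\,x_i(t)\ge\min(s,s_0)^2/12$, and Theorem 1 has the following consequence.

**Corollary 1.** *Let $\varepsilon=0$, $s,s_0>0$, and let $g$ be real with $|g|<\kappa$. The correlation computed from the truncated covariances converges to the true correlation, uniformly and geometrically. The constants depend only on $g,s,s_0$, and for deterministic topologies only on $g$ and $s/s_0$.*

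For $s=0$, it was observed in [4] that the truncated correlation can leave $[-1,1]$. Raising the order of the covariance does not cure this. Take two mutually connected neurons, with $U=1$, $h=0$, zero initial means, $C_2=0$ and $0<g<\kappa$. Let $v(u;g)$ be their common noiseless trajectory. At leading order in $s_0$,

$$\Gamma_{01}=s_0^2e^{-2t}\sinh2\Lambda,\qquad\Gamma_{00}=s_0^2e^{-2t}\cosh2\Lambda,\qquad\Lambda=g\int_0^t\ell'(v(u;g))\,du,$$

so the correlation tends to $1$ as $t\to\infty$.

By Section 3.1, every Taylor coefficient of $\Lambda$ is $O(t)$, and the first one is $t/4$. The truncation of $e^{\pm2\Lambda}$ at order $k\ge1$ is therefore $(\pm gt/2)^k/k!+O(t^{k-1})$. As $t\to\infty$, the truncated correlation is unbounded for odd $k$ and tends to $0$ for even $k$.

## 4 Optimality of the radius and of the domain

### 4.1 Generic topologies

We first show that $\kappa$ is not due to some exceptional topology. Let $T$ be deterministic, with all $M_i\ge1$. Take $U=1$, $C_1=0$, $s_0=0$ and

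$$h_i=x_i(0)=h_*=\log(y_0/\sin y_0)=0.816\ldots$$

For real $|g|<4$, the noiseless potentials converge to the solution $v(g)$ of $v=h_*+g\ell(v)$. The stationary covariance matrix at leading order in the noise is

$$\Sigma(g)=\lim_{t\to\infty}\lim_{s\to0}s^{-2}\,\Gamma(t;g).$$

Linearizing (2.2), and writing $\alpha=g\ell'(v(g))$, we get

$$(\alpha P-\mathrm{Id})\Sigma+\Sigma(\alpha P-\mathrm{Id})^\top+2\,\mathrm{Id}=0.$$

If $\nu$ is an invariant probability vector of the stochastic matrix $P$, this implies

$$(1-\alpha)\,\nu^\top\Sigma\,\nu=\nu^\top\nu.\tag{4.1}$$

By (2.7), (3.1) and Vitali's theorem, $v$ and $\Sigma$ extend holomorphically to $|g|<\kappa$. There $|v-h_*|<y_0$, and both the fixed-point equation and (4.1) persist. Moreover $v(g)$ is the only fixed point in the interior of $\mathbb S_{y_0}$. Indeed, by Schwarz's lemma, a holomorphic self-map of a strip other than the identity has at most one fixed point.

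The fixed-point equation reads $G(v)=g$, with $G(v)=(v-h_*)/\ell(v)$. At $v_*=h_*+\mathrm iy_0$, formula (2.6) gives

$$G(v_*)=\gamma(y_0),\qquad G'(v_*)=0,\qquad(\log G)''(v_*)=(2-\mathrm iy_0)/y_0^2.$$

The last number is not real. Hence, as $r\uparrow1$, the equation $G(v)=r\gamma(y_0)$ has two roots that approach $v_*$ from opposite, non-horizontal directions. One of them lies inside the strip, so it equals $v(r\gamma(y_0))$. Therefore $\alpha\to\gamma(y_0)\ell'(v_*)=1$, and $\Sigma$ is unbounded by (4.1).

**Theorem 2.** *For every deterministic topology in which each neuron has an incoming connection, and for the weights and inputs above, the Taylor series of the matrix $\Sigma(g)$ has radius exactly $\kappa$.*

This covers complete graphs, cycles, and every realization of Sporns' network with modules of at least two neurons.

### 4.2 Layered networks

We now keep $s>0$ exact. Let $Z$ be standard normal and set $\ell_s(v)=\mathbb E\,\ell(v+sZ)$. This Gaussian convolution extends to an entire function, bounded on every horizontal strip. For $y\ge0$, define $H^s_y$ as $H_y$, with $\ell_s$ in place of $\ell$. It is again convex in $y$.

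Consider layers $0,\dots,L$ of $n$ neurons each, with $C_1=0$ and $s_0=0$. Layer $m$ has a constant input $h_m$. Each neuron of layer $m+1$ receives a connection from every neuron of layer $m$, with $U=\omega_m\in[-1,1]$. One more neuron $j$ receives a single connection, with $U=1$, from a neuron $i$ of layer $L$.

Let $g$ be real. All the neurons of a layer share the same process $z$, which is independent of their own noise. By the law of large numbers and induction on the layers, $z$ has a deterministic limit as $n\to\infty$. Letting then $t\to\infty$, the mean potentials tend to

$$v_0=h_0,\qquad v_{m+1}=h_{m+1}+g\,\omega_m\ell_s(v_m).$$

We have $\Gamma_{ij}=g\int_0^te^{-(t-u)}Cov(x_i(t),\ell(x_i(u)))\,du$. Gaussian integration by parts therefore gives

$$\lim_{t\to\infty}\lim_{n\to\infty}\Gamma_{ij}(t;g)=\tfrac12s^2g\,\ell_s'(v_L(g)).\tag{4.2}$$

Suppose that $\mathcal F_s$ is bounded on the compact subsets of a connected open set $D\ni0$. By Vitali's theorem, the entire functions on the right of (4.2) satisfy the same bounds.

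Fix $g\in D\setminus\{0\}$, and consider the set of values of $v_L(g)$ over all choices of $L$, $h_m$ and $\omega_m$. It is stable under $v\mapsto h+\omega v$ for $h\in\mathbb R$ and $\omega\in[-1,1]$. It is thus a horizontal strip of some half-width $y\in[0,\infty]$. It cannot be the whole plane, since $\ell_s'$ is unbounded by Liouville's theorem. It is also stable under $v\mapsto g\ell_s(v)$. We conclude that

$$\text{every }g\in D\text{ satisfies }H^s_y(g)\le y\text{ for some finite }y\ge0.\tag{4.3}$$

Suppose now that $D\not\subset\Omega$. By Lemma 1, $D$ contains a non-real $g$ with $\inf_y(H_y(g)-y)>0$. Choose $y'<\pi$ such that $H_{y'}(g)-H_0(g)>y'$. As $s\to0$, we have $\ell_s\to\ell$ uniformly on $\mathbb S_{y'}$. So for small $s$ we have $H^s_y(g)>y$ on $[0,y']$, and $H^s_{y'}(g)-H^s_0(g)>y'$. By convexity, $H_y^s(g)>y$ for all $y\ge0$, which contradicts (4.3).

Condition (4.3) also bounds the radius for every $s$. The Fourier transform of $\ell'$ is $\pi\omega/\sinh\pi\omega>0$, so $\ell_s'(\mathrm iu)\ge\ell_s'(0)$ for real $u$. Since $\ell_s(\pm\mathrm iy)=\frac12\pm\mathrm i\int_0^y\ell_s'(\mathrm iu)\,du$, we get

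$$H^s_y(g)\ge\tfrac12|\mathrm{Im}\,g|+|\mathrm{Re}\,g|\,\ell_s'(0)\,y.$$

Hence (4.3) excludes every non-real $g$ with $|\mathrm{Re}\,g|\ge1/\ell_s'(0)$. Finally, $\ell'(v)\ge\frac14e^{-v^2/4}$ on the real line, which gives $1/\ell_s'(0)\le\sqrt{16+8s^2}$.

**Theorem 3.** *Let $D\ni0$ be a connected open set not contained in $\Omega$. For all sufficiently small $s>0$, the family $\mathcal F_s$ is unbounded on some compact subset of $D$. In particular $\lim_{s\to0}\rho(s)=\kappa$. Moreover $\rho(s)\le\sqrt{16+8s^2}$ for every $s>0$.*

## 5 Steep activation functions

The condition $|g|<\kappa$ forces $\sigma_4\to0$ as $\lambda\to\infty$. In this section we show that averaging over private noise removes this restriction.

Let $s>0$ and $0\le C_1<1$, and set $s'=s\sqrt{1-C_1}$ and $\beta=g/s'$. Split the noise into a common part and independent Brownian motions $B_i'$. Then

$$Y_i=m_i+s'\xi_i,\qquad\xi_i(t)=\sqrt2\int_0^te^{-(t-u)}dB_i'(u),$$

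where $m_i$ is determined by the initial conditions and the common noise. We condition on these and on $T$. The process $X=(x-m)/s'$ starts at $0$ and solves

$$dX_i=\Big[-X_i+\beta\sum_jA_{ij}(t)\varphi_{j,t}(X_j)\Big]dt+\sqrt2\,dB_i',\qquad\varphi_{j,t}(X)=\ell(m_j(t)+s'X).$$

The functions $\varphi_{j,t}$ are smooth with bounded derivatives, but our estimates will use only $|\varphi_{j,t}|\le1$.

### 5.1 The moments of the rates

For $r=1,2$, let $b_k$ be the Taylor coefficients in $\beta$ of $\mathbb E\prod_{l=1}^r\varphi_{j_l,t_l}(X_{j_l}(t_l))$. We shall prove that

$$\sum_k|b_k|\,4^{-k}\le3^r.\tag{5.1}$$

Let $Q_af(X)=\mathbb Ef(e^{-a}X+\sqrt{1-e^{-2a}}Z)$ be the Ornstein–Uhlenbeck semigroup. Let $He_d$ be the Hermite polynomials, with $\mathbb E\,He_d(Z)^2=d!$. Differentiation and Gaussian integration by parts give

$$(Q_af)'=e^{-a}Q_af',\qquad\|Q_af^{(d)}\|_\infty\le\frac{\mathbb E|He_d(Z)|}{(1-e^{-2a})^{d/2}}\|f\|_\infty.\tag{5.2}$$

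Iterating Duhamel's formula expresses $b_k$ as a sum and integral over $k$ events $e=(u_e,i_e,j_e)$. The events have ordered times in $(0,\max_lt_l)$ and carry the weight $\prod_eA_{i_ej_e}(u_e)$. The integrand is obtained by starting from the constant function $1$ and running backward in time as follows:

- at time $t_l$, we multiply by $\varphi_{j_l,t_l}(X_{j_l})$;
- at time $u_e$, we differentiate in $X_{i_e}$, and then multiply by $\varphi_{j_e,u_e}(X_{j_e})$;
- between these times, we apply $Q$ in every variable;
- at time $0$, we evaluate at $X=0$.

Throughout this procedure the function is a product of one factor per neuron.

Call *marks* the $r+k$ multiplications. The integrand vanishes unless every event $e$ is preceded, in this backward order, by a mark on neuron $i_e$. The last such mark is called the *parent* of $e$, and the time between the two is the *age* of $e$. We identify each event with its own mark and order siblings by age. This produces a plane forest with $r$ roots and $k$ edges.

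Suppose that the factor of a neuron equals $f$ just after a mark, and that this mark has children of ages $a_1<\dots<a_d$. By (5.2), just after the last child the factor equals $e^{-a_1-\dots-a_d}Q_{a_d}f^{(d)}$. Its supremum norm has therefore been multiplied by at most

$$w_d(a)=\mathbb E|He_d(Z)|\,\frac{e^{-a_1-\dots-a_d}}{(1-e^{-2a_d})^{d/2}},\qquad w_0=1.$$

The remaining applications of $Q$ and the multiplications by $\varphi$ do not increase the norm. So the integrand is bounded by the product of the $w_d$ over all the marks.

The events can be recovered from the forest, the ages and the labels $j_e$, since $i_e$ is the label of the parent. The change of variables from times to ages has unit Jacobian. To get an upper bound, we drop all the constraints on these data except the order of siblings, and set $A(u)=0$ for $u<0$.

For a fixed forest and fixed ages, we sum $\prod_e|A_{i_ej_e}(u_e)|$ over the labels, starting from the leaves. The result is at most $1$, whatever the degrees of the network are. We then integrate over the ages. Each mark with $d\ge1$ children contributes

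$$c_d=\int_{0<a_1<\dots<a_d}w_d(a)\,da=\frac{\mathbb E|He_d(Z)|}{(d-1)!}\int_0^1\frac{2\eta^{d-1}}{1+\eta^2}\,d\eta .$$

The second expression follows from the substitutions $p_l=1-e^{-a_l}$ and $\eta^2=p_d/(2-p_d)$. We set $c_0=1$.

We have $c_1=\sqrt{\pi/2}<4/3$ and $c_2\le\sqrt2\log2<1$. For $d\ge3$, the inequality $2\eta\le1+\eta^2$ gives

$$c_d\le\frac{d}{(d-1)\sqrt{d!}}\le5\cdot2^{-d}.$$

Hence the series $\Phi(\zeta)=\sum_dc_d\zeta^d$ satisfies $\Phi(3/4)\le1+1+\frac9{16}+\frac{27}{64}<3$.

Give each plane tree the weight $4^{-\text{edges}}\prod c_d$, and let $R_n$ be the total weight of the trees of height at most $n$. Then $R_0=1$ and $R_{n+1}=\Phi(R_n/4)$, so $R_n\le3$ for all $n$. The forests with $r$ roots have total weight at most $3^r$, which proves (5.1).

The proof also applies when $\beta A$ is replaced with $\beta A+\zeta A'$, provided that $\sum_j|A'_{ij}|\le1$. The double series in $(\beta,\zeta)$ then has absolute sum at most $3^r$ whenever $|\beta|+|\zeta|\le1/4$.

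### 5.2 The covariance of the potentials

Let $|\beta|<1/4$. By (2.3) and (5.1), the series of the conditional moments $\mathbb E\,z_j$ and $\mathbb E\,z_iz_j$ have absolute sums at most $3|g|$ and $9|g|^2$.

We also need $\mathbb E\,\xi_i(t)z_j(t)$. Add the drift $\zeta e^{-(t-u)}$ to $X_i(u)$ for $u\le t$. By the Cameron–Martin formula, the required moment is $2\partial_\zeta\mathbb E\,z_j(t)$ at $\zeta=0$. The added drift is the input from an auxiliary neuron with $\varphi\equiv1$, so the two-parameter bound applies with $|\zeta|=\frac14-|\beta|$. The absolute sum of this series is thus at most $24|g|/(1-4|\beta|)$.

Now we remove the conditioning. We have

$$\Gamma-\Gamma^{(0)}=Cov(m_i,z_j)+Cov(z_i,m_j)+s'\,\mathbb E(\xi_iz_j+z_i\xi_j)+\mathbb E\,z_iz_j-\mathbb E\,z_i\,\mathbb E\,z_j.$$

Since $Var\,m_i\le q^2$, the absolute sum of this series is at most $6q|g|+48s'|g|/(1-4|\beta|)+18|g|^2$. The series sums to the true covariance, because $\Gamma$ is entire. Using $|g|<s'/4\le q/4$, together with Theorems 1 and 3, we reach the following result.

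**Theorem 4.** *Let $\varepsilon=0$, $s>0$, $0\le C_1<1$ and $s'=s\sqrt{1-C_1}$. For $|g|<s'/4$, the series (2.4) converges uniformly to the covariance, and*

$$\sum_{k\ge1}|\Gamma^{(k)}||g|^k\le\frac{15q^2}{1-4|g|/s'}.$$

*Consequently*

$$\max\Big(\kappa,\frac s4\Big)\le\rho(s)\le\sqrt{16+8s^2}.$$

In the variables of (2.1), the condition $|g|<s'/4$ reads

$$|\sigma_4|\,J_{MAX}T_{MAX}<\frac{\sigma_1}{4}\sqrt{\frac{1-C_1}{2\tau}}.\tag{5.3}$$

Neither this condition nor the resulting bound on $Cov(V_i,V_j)=\Gamma/\lambda^2$ involves the slope $\lambda$.

## 6 A problem with the other perturbative parameters

### 6.1 Divergence of the series

The three standard deviations behave differently from $\sigma_4$. The partial fraction expansion of $\ell$ gives

$$\frac{\ell^{(2n+1)}(0)}{(2n+1)!}=2(-1)^n\sum_{m=1,3,5,\dots}(m\pi)^{-2n-2}.\tag{6.1}$$

In the following examples $t>0$ is fixed, and the inputs $h$, the initial means and all the correlations of the sources are zero.

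Take two neurons with the single connection $1\to0$, $U=1$ and $\varepsilon=0$. Writing $\chi(u)^2=Var\,Y_1(u)$, we have

$$\Gamma_{01}=g\int_0^te^{-2(t-u)}\chi(u)^2\,\mathbb E\,\ell'(\chi(u)Z)\,du.$$

For $s_0=0$, the coefficient of $gs^{2n+2}$ is

$$\frac{\ell^{(2n+1)}(0)}{2^nn!}\int_0^te^{-2(t-u)}(1-e^{-2u})^{n+1}du.$$

The integral is at least $c^{n+1}$ for some $c>0$, so by (6.1) the coefficient grows factorially. For $s=0$ the same holds for the series in $s_0$, with $e^{-2u}$ in place of $1-e^{-2u}$.

For the weights, take the chain $2\to1\to0$, with $g=s=s_0=0$. Then

$$Var\,x_0=\varepsilon^2\Big[\tfrac14(1-e^{-t})^2+\mathbb E\,f(\varepsilon Z)^2\Big],\qquad f(v)=\int_0^te^{-(t-u)}\Big[\ell\Big(\frac{1-e^{-u}}2v\Big)-\frac12\Big]du.$$

By (6.1), the coefficient of $v^{2n+1}$ in the odd function $f$ has sign $(-1)^n$ and modulus at least $c^{n+1}$. No cancellation occurs in $f^2$, and the moments of $Z$ produce factorial growth.

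**Proposition 1.** *For each of $\sigma_1,\sigma_2,\sigma_3$, there is a network with at most three neurons whose covariance has a Taylor series of radius zero in that parameter.*

### 6.2 Gaussian synaptic weights

We have avoided the first two divergences by keeping $s$ and $s_0$ exact. The third one can be controlled by truncation.

Fix real $|g|<\kappa$ and $0<\varepsilon\le1$, and expand (2.2) by total degree in $(g,\varepsilon)$. Set $\delta=(\kappa-|g|)/2$ and $g'=|g|+\delta$. We compare the network with a clipped one, denoted by tildes, in which $\widetilde W_{ij}=W_{ij}\mathbf 1\{\varepsilon|W_{ij}|\le\delta\}$. A weight is clipped with probability $p\le2e^{-\delta^2/(2\varepsilon^2)}$.

The clipped couplings have absolute row sums at most $g'$. This is the only property used to prove (3.2). Holding $\widetilde W$ fixed in the expansion, we can therefore apply (3.2) with $\theta=g'/\kappa$.

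We first compare the exact solutions. The quantities $\Delta_i=\sup_t|z_i(t)-\tilde z_i(t)|$ are square integrable and satisfy

$$\Delta_i\le\frac{g'}4\sum_jP_{ij}\Delta_j+\varepsilon\sum_jP_{ij}|W_{ij}-\widetilde W_{ij}|.$$

We take $L^2$ norms conditionally on $T$ and maximize over $i$. Since $g'/4<1/2$ and $\|W_{ij}-\widetilde W_{ij}\|_2\le(3p)^{1/4}$, we get $\|\Delta_i\|_2\le3p^{1/4}$. Also $\|z_i\|_2,\|\tilde z_i\|_2\le3$.

Next we compare the terms $z_i^{(m)}$ and $\tilde z_i^{(m)}$ of degree $m$. Expanding the integral equation expresses $z_i^{(m)}$ as a sum over at most $4^m$ plane trees. Each tree contributes an integral against a measure of mass at most $1$, which is independent of $W$. The integrand is a product of $m$ factors $gU+\varepsilon W$ and of factors $\ell^{(d)}(Y)/d!$. The latter are bounded by $1$, by Cauchy's estimate and the bound $|\ell|\le1$ on $\mathbb S_{\pi/2}$.

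For $m\le\varepsilon^{-2}$ we have $|g|+\varepsilon\|Z\|_{4m}\le2+2\varepsilon\sqrt m\le4$. Moreover, a product changes only if one of its $m$ weights is clipped. Hölder's inequality therefore gives

$$\|z_i^{(m)}\|_4,\ \|\tilde z_i^{(m)}\|_4\le16^m,\qquad\|z_i^{(m)}-\tilde z_i^{(m)}\|_2\le2\cdot16^m(mp)^{1/4}.$$

By bilinearity, the two exact covariances differ by $O(p^{1/4})$. Their truncations at degree $k\le\varepsilon^{-2}$ differ by $O(17^kp^{1/4})$. Adding the truncation error of the clipped network gives our last result.

**Theorem 5.** *Let $g$ be real with $|g|<\kappa$, and let $0<\varepsilon\le1$ and $k\le\varepsilon^{-2}$. The expansion of the covariance to total degree $k$ in $(g,\varepsilon)$ has error at most*

$$C\Big[\Big(\frac{\kappa+|g|}{2\kappa}\Big)^k+17^ke^{-\delta^2/(8\varepsilon^2)}\Big],\qquad\delta=\frac{\kappa-|g|}2.$$

*For $k=\lfloor\delta^2/(48\varepsilon^2)\rfloor$, the error is at most $Ce^{-c/\varepsilon^2}$. The positive constants $c$ and $C$ depend only on $g$ and $q$.*

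## 7 Conclusion

We have given a precise meaning to weak weights in the model of [4]. For bounded weights, the series in $\sigma_4$ converges uniformly over all networks and times when

$$\tau\lambda T_{MAX}J_{MAX}|\sigma_4|<1.8197\ldots,$$

and no larger constant is valid at all noise levels. The obstruction is a complex singularity, which is met well before the real dynamics can become unstable. Since the whole domain $\Omega$ is known, one change of variable recovers the entire contracting range.

The restriction on the slope disappears when the neurons have private noise and this noise is kept exact: condition (5.3) is then sufficient for every sigmoid. The expansions in the three standard deviations diverge in general, although for Gaussian weights and $|g|<\kappa$ the resulting loss of accuracy is exponentially small.

For a fixed $s>0$ we have determined $\rho(s)$ only up to a constant factor. It remains open whether the layered networks of Section 4.2 give its exact value.
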